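\documentclass[11pt,a4paper]{article}
\usepackage[margin=29mm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,microtype}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}
\usepackage[hidelinks]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\Loss}{\mathcal L}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\e}{\mathbf e}
\title{The Information Cost of Hidden Equilibria\\in Network Games with Convex Costs}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}
\maketitle

\begin{abstract}
A network game can have exponentially many equilibria, and a regulator who targets a public service must learn which one is played. We bound the observation this requires in games with linear interaction on any symmetric row-stochastic network and convex costs known to the regulator. Let $d$ be the Kaplan--Yorke dimension of the interaction matrix, roughly the largest number of its eigenvalues with a nonpositive sum. With known payoffs, every equilibrium can be reconstructed to relative mean squared error $\epsilon$ by auditing $O(d\log(d/\epsilon))$ random agents, using convex programs and no prior. A Bayesian regulator attains the same order under every equilibrium selection and any strength of policy anticipation, once the spectrum is shifted by that strength. Without anticipation, and when payoff shocks must be tolerated, eigenvalue counts bound the worst-case number of audits from both sides on every network. In large networks with convergent spectra and bounded activities, the worst-case threshold for learning at vanishing per-capita precision is set by the edge of the limiting spectrum rather than the lowest eigenvalue. Verifying a report, under rules that do not depend on private costs, is governed by a covering number that is at most $d$ and can be far smaller.
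\end{abstract}

\section{Introduction}

A regulator may understand an industry well and still not know what its firms are doing. When interaction is strong, the same technologies and links support many patterns of specialization, and each pattern calls for a different allocation of public services. \citet{jaag2026} studies this problem for two populations. His regulator chooses a charge on activity differences together with one of three ways of learning the pattern: Gaussian monitoring, certification, or a report backed by audits. He leaves open what happens on arbitrary networks and under strong anticipation of policy.

With two populations the hidden state is a single sign, which one inspection reveals. Suppose instead that an agency must allocate adjustment capacity among a million linked producers. The equilibria may be too numerous to list, and the agency can inspect only a few producers. Before it can compare institutions, it needs to know whether a hundred inspections will reveal the pattern or whether it must conduct something close to a census.

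The usual spectral test covers one extreme. If the lowest eigenvalue of the interaction matrix is positive, equilibrium is unique and there is nothing to learn \citep{bramoulle2014}. We show that when this test fails, the next eigenvalues measure how much must be learned. The relevant number is the Kaplan--Yorke dimension $d$, obtained by adding eigenvalues from the bottom until the sum turns positive.

There are four main findings. Throughout, interaction is linear and symmetric, costs are convex, and the regulator knows the game up to payoff shocks.

First, each random audit reduces a bound on the squared error about the \emph{entire} activity profile by a factor of about $1-1/d$, down to a floor set by the shocks (Theorem~\ref{thm:recover}). This holds for every equilibrium, stable or not. Network size enters only through $d$, and the procedure never enumerates equilibria.

Second, the rate survives when agents anticipate a Bayesian regulator, so that the distribution to be learned responds to the audit policy (Theorem~\ref{thm:bayes}). Anticipation of any strength $\mu$ is accounted for by subtracting $\mu$ from the eigenvalues. The same theorem bounds the loss under Gaussian monitoring of precision $\tau$ by $d/\tau$ when there are no shocks.

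Third, the dependence on the spectrum is necessary in the worst case over costs. Without anticipation, an audit policy that tolerates shocks needs a sample proportional to an eigenvalue count on every network (Theorem~\ref{thm:converse}). For large networks with convergent spectra and bounded activities, we find a sharp threshold even without shocks (Theorem~\ref{thm:large}). A vanishing fraction of unstable eigenvalues costs nothing per capita, whereas a positive fraction, bounded away from zero, can force the regulator to audit a fixed share of the economy.

Fourth, checking a report is a covering problem. Without shocks, and among rules that do not depend on private costs, its cost is determined up to a constant by a number $\nu\le d$ (Theorem~\ref{thm:report}). On a fine subdivision of Jaag's network $\nu$ approaches $d$. On tensor powers of that network $\nu$ stays bounded while the cost of learning diverges.

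For policy, the implication is that a regulator need not restore uniqueness to make an economy easy to observe. We first discuss earlier work and set out the model, then state the results and their consequences for the charge. All proofs are in the appendix.

\section{Related Literature}

The economic setting, the anticipation channel, and the institutional menu come from \citet{jaag2026}. \citet{bramoulle2014} established the role of the lowest eigenvalue in network games, and \citet{parise2019} developed the monotonicity approach to uniqueness. Uniqueness under a positive lowest eigenvalue is our case $d=0$. \citet{galeotti2020} design interventions by principal components, and \citet{zhang2026} learn optimal prices by polling agents with private technologies. Both work under a spectral condition that gives a unique equilibrium. Our treatment of reports follows the costly verification approach of \citet{townsend1979}, with the difference that one inspection reveals only one coordinate of the state.

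That finitely many modes or point values can determine a solution of a nonlinear equation is an old idea \citep{amann1979,foias1984}. The dimension we use was introduced by \citet{kaplan1979}, and \citet{douady1980} used a quantity of this kind to bound the dimension of attractors. For networks, \citet{fiedler2013} show that feedback vertex sets determine long-run behavior. On an undirected network such a set must touch every link. \citet{maclaren2025} and \citet{masuda2026} find numerically that a few nodes often suffice to estimate the average or the full equilibrium state of a nonlinear network. The closest sampling theorem we know is that of \citet{puy2018}: $O(k\log k)$ nodes, drawn according to leverage scores, recover any signal in the span of $k$ given eigenvectors. Our audit probabilities are weighted leverage scores, but our equilibria solve a nonlinear problem and need not lie in a low-dimensional subspace.

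Several proof ideas are borrowed. The reconstruction combines a randomized coordinate correction, as in \citet{strohmer2009}, with a pull on the low modes resembling the data assimilation scheme of \citet{azouani2014}. \citet{barak2011} and \citet{guruswami2011} showed that conditioning on a few variables removes local correlation when a graph has few extreme eigenvalues. Here equilibrium forces local correlation in the regulator's posterior, and we must handle a prior that depends on the sample design. Our search for small unstable sets adapts the trace argument of \citet{arora2015}, and the separation between verifying and learning uses the familiar small-set expansion of the noisy hypercube \citep{odonnell2014}.

\section{Network Economy and Information Instruments}

\subsection{Private activity and the interaction network}

There are $n$ populations of atomistic agents. The network $W=(w_{ij})$ is symmetric and nonnegative, with rows summing to one. Given population activities $x\in\R^n$ and services $t\in\R^n$, a member of population $i$ who chooses activity $z$ receives
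\begin{equation}
\begin{split}
(\theta_i+\omega t_i)z-\tfrac12z^2-\alpha z\sum_jw_{ij}x_j
&-\frac r4\sum_jw_{ij}(z-x_j)^2\\
&-\sum_jw_{ij}h(z-x_j)-c_i(z).
\end{split}
\label{eq:payoff}
\end{equation}
Here $\alpha>0$ is the strength of substitution, $r\ge0$ is the charge, and $\omega\ge0$. The link cost $h$ is even, convex, and differentiable. Each private cost $c_i$ is proper, closed, and convex. It may equal $+\infty$, which allows capacity limits. The producers of \citet{jaag2026} correspond to $\theta=0$, $c_i=0$, $h(z)=z^4/32$, and
\[
W(q)=\begin{pmatrix}1-q&q\\q&1-q\end{pmatrix}.
\]

Define the interaction matrix and a convex total cost by
\begin{equation}
M=I+\alpha W+\frac r2(I-W),\qquad
\Phi(x)=\sum_ic_i(x_i)+\frac12\sum_{i,j}w_{ij}h(x_i-x_j).
\end{equation}
Every eigenvalue of $M$ is at least $1-\alpha$. Payoffs are strictly concave in $z$, so all members of a population act alike. A profile $x$ consists of best responses to an expected service $\bar t$ exactly when $\theta+\omega\bar t\in Mx+\partial\Phi(x)$.

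\subsection{Timing, information, and equilibrium}

The regulator knows $W$, the parameters, and the cost functions, and commits to an information institution. Agents then observe a state $S$, which includes $\theta$ and any sunspot, and choose the profile $X=X(S)$. Both $X$ and $\theta$ are square integrable. Next the regulator receives data $Y$, which include its own randomization.

Under \emph{Gaussian monitoring}, $Y=X+Z/\sqrt\tau$ with independent $Z\sim\mathcal N(0,I)$. An \emph{audit} of population $i$ reveals the single number $X_i$. An audit rule may be randomized and adaptive. Agents know the rule but act before its random draws are made.

The service yields surplus $\beta\ip Xt-\chi|t|^2/2$, where $\beta,\chi>0$. A Bayesian regulator therefore sets $t=(\beta/\chi)\widehat X$, where $\widehat X=\E[X\mid Y]$. With $\mu=\omega\beta/\chi$, an \emph{equilibrium} is a random profile satisfying
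\begin{equation}
\theta+\mu\,\E[\widehat X\mid S]\in MX+\partial\Phi(X)\quad\text{almost surely}.
\label{eq:eq}
\end{equation}
We place no other restriction on equilibrium selection. Write
\[
\Loss=\E|X-\widehat X|^2,\qquad V=\E|X-\E X|^2,\qquad \sigma^2=\E|\theta-\E\theta|^2 .
\]
Expected surplus from the service is $B(\E|X|^2-\Loss)$, with $B=\beta^2/(2\chi)$. Thus $B\Loss$ is the surplus lost because the profile is hidden. There are \emph{no shocks} if $\sigma=0$.

\subsection{The dimension of the hidden state}

For a symmetric matrix $A$ with eigenvalues $\lambda_1\le\dots\le\lambda_n$ and a number $s\ge0$, set
\begin{equation}
N=(I-sA)_+,\qquad D=\tr N,\qquad d(A)=\min_{s\ge0}\tr(I-sA)_+ .
\label{eq:N}
\end{equation}
The positive part replaces negative eigenvalues by zero. Hence $N\succeq0$, $N+sA\succeq I$, and the operator norm satisfies $\|N\|\le D$.

We have $d(A)=0$ if $\lambda_1>0$, and $d(A)=n$ if $\tr A\le0$. Otherwise, let $j$ be the largest index with $\lambda_1+\dots+\lambda_j\le0$. The convex function $s\mapsto\sum_l(1-s\lambda_l)_+$ is then minimized at $s=1/\lambda_{j+1}$, and
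\begin{equation}
d(A)=j+\frac{|\lambda_1+\dots+\lambda_j|}{\lambda_{j+1}} .
\end{equation}
This is the Kaplan--Yorke dimension of the dynamics $\dot x=-Ax$.

If $\lambda_1\le0$, then $D\ge\|N\|\ge1$. In that case \emph{spectral audits} draw populations independently, choosing $i$ with probability $N_{ii}/D$. These probabilities do not depend on $\theta$, $h$, the $c_i$, or the equilibrium.

\section{Learning the Equilibrium from Few Observations}

The results below involve a tolerance $\gamma$ for payoff shocks. It must be positive when there are shocks. Otherwise one may take $\gamma=0$ and omit the terms that involve shocks.

\subsection{Reconstruction without a prior}

Suppose first that $\mu=0$ and that the regulator has no beliefs about equilibrium selection. It has a nominal payoff vector $\theta^0$ and an initial guess $y^0$. Take $A=M-\gamma I$ and any $s\ge0$ in \eqref{eq:N}, and put $b=1/(2D+1)$. At step $j$ the regulator computes
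\begin{equation}
x^j=\arg\min_x\Bigl\{s\bigl[\tfrac12\ip x{Mx}+\Phi(x)-\ip{\theta^0}x\bigr]
+\tfrac12\ip{x-y^j}{N(x-y^j)}\Bigr\},
\label{eq:program}
\end{equation}
with $x^j=y^j$ if $s=0$. The program is strongly convex because $sM+N\succeq I$. The regulator then makes one spectral audit, observes the true activity $x_i^*$, and sets
\begin{equation}
y^{j+1}=b\,x^j+(1-b)\Bigl(y^j+\frac{x_i^*-x_i^j}{N_{ii}}\,\e_i\Bigr),
\label{eq:update}
\end{equation}
where $\e_i$ is the $i$th unit vector.

\begin{theorem}[Reconstruction of every equilibrium]\label{thm:recover}
Suppose $A=M-\gamma I$ is not positive definite. Let $x^*$ be any profile with $\theta^0+\xi\in Mx^*+\partial\Phi(x^*)$, where the shock $\xi$ is unknown. After $m$ spectral audits,
\begin{equation}
\E|x^m-x^*|^2\le\|N\|^2e^{-m/(D+1/2)}\,|y^0-x^*|^2+\frac{s\|N\|}{\gamma}|\xi|^2 .
\end{equation}
In particular, let $\xi=0$, $d=d(M)>0$, and $0<\epsilon<1$. With $\gamma=0$ and the minimizing $s$, any $m\ge(d+\frac12)\log(d^2/\epsilon)$ gives $\E|x^m-x^*|^2\le\epsilon|y^0-x^*|^2$.
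\end{theorem}

The audits locate the profile along the few directions in which the game fails to be monotone, and the convex program supplies the other directions. The vector $\xi$ can also represent optimization errors or misspecified marginal costs.

\paragraph{A numerical illustration.}
Let $\alpha=3$ and $r=0$, and let $W$ be the normalized adjacency matrix of a bipartite Ramanujan graph of degree $100$. Such graphs exist in arbitrarily large sizes \citep{marcus2015}. Apart from simple eigenvalues $\pm1$, the spectrum of $W$ lies in $[-1/5,1/5]$. Thus $M$ has one eigenvalue $-2$, and all others are at least $2/5$. Taking $s=5/2$ gives $D=\|N\|=6$ and uniform audit probabilities. With known payoffs, one hundred audits reduce the expected squared error by a factor exceeding $10^5$, at every network size and for all convex costs.

\subsection{Bayesian targeting when policy is anticipated}

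When $\mu>0$, changing the audit rule changes the distribution of activities. Agents could conceivably coordinate on a distribution that any given sample fails to resolve. The following inequality limits what they can do.

\begin{proposition}[Equilibrium restriction on the regulator's error]\label{prop:error}
Let $\Sigma=\E[(X-\widehat X)(X-\widehat X)^\top]$. Under any information institution, every equilibrium satisfies
\begin{equation}
\tr\bigl[(M-\mu I)\Sigma\bigr]\le\sigma\sqrt{\Loss}.
\label{eq:error}
\end{equation}
\end{proposition}

In particular, if $M-(\mu+\gamma)I$ is positive definite, then $\Loss\le\sigma^2/\gamma^2$ without any data. The next theorem covers the other case.

\begin{theorem}[Learning under arbitrary anticipation]\label{thm:bayes}
Let $\mu\ge0$, suppose $A=M-(\mu+\gamma)I$ is not positive definite, and take any $s\ge0$ in \eqref{eq:N}.
\begin{enumerate}
\item[(i)] Under Gaussian monitoring with $\tau>0$, every equilibrium satisfies
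\[
\Loss\le\max\{\sigma^2/\gamma^2,\ D/\tau\}.
\]
\item[(ii)] Let $m$ be an integer with $v=(m+1)/D\ge2$, and put $a=1-1/D+1/(m+1)$. Let the regulator make $J\in\{0,\dots,m\}$ spectral audits, where $J$ is drawn independently with $\Pr(J=j)$ proportional to $a^{m-j}$. Then every equilibrium satisfies
\[
\Loss\le\max\{\sigma^2/\gamma^2,\ 5\|N\|\,ve^{-v}\,V\}.
\]
\end{enumerate}
In particular, suppose there are no shocks, $d=d(M-\mu I)>0$, and $0<\epsilon<1$. Gaussian monitoring gives $\Loss\le d/\tau$, and at most $2d\log(5d/\epsilon)$ audits give $\Loss\le\epsilon V$.
\end{theorem}

The proof needs the sample size to be random. Inequality \eqref{eq:error} concerns the information on which the regulator actually acts, and it need not hold for a smaller sample. When agents are uncertain about the sample size, it holds on average over all sizes, and geometric weights turn this average into exponential decay.

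No weak-feedback condition is required, although a large $\mu$ can make $d$ as large as $n$. The proofs of Theorems~\ref{thm:recover} and~\ref{thm:bayes} use only that $M$ is symmetric and that $\Phi$ is proper, closed, and convex. They therefore also cover the finite-player games of \citet{bramoulle2014}, where $M=I+\delta G$ for an adjacency matrix $G$ and $\Phi$ imposes nonnegative actions.

\subsection{A converse for every network}

Fix $W$, $\alpha$, $r$, and $\gamma>0$, and let $\mu=0$. Consider the target
\begin{equation}
\Loss\le\max\{\sigma^2/\gamma^2,\ V/2\}.
\label{eq:target}
\end{equation}
It asks the regulator either to halve its uncertainty or to bring it down to the scale of the shocks. Let $m^*(\gamma)$ be the infimum of the budgets $m$ such that, for all costs, shocks, and equilibria, some audit rule meets \eqref{eq:target} with at most $m$ expected audits. The rule may be tailored to the costs and to the equilibrium distribution. Let $k(\lambda)$ count the eigenvalues of $M$ that are at most $\lambda$.

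\begin{theorem}[Two-sided spectral bound]\label{thm:converse}
For every network, with $\Gamma=2+\alpha/\gamma$,
\begin{equation}
\frac{k(\gamma/2)}{2\Gamma}\le m^*(\gamma)\le2\Gamma\log(10\Gamma)\,k(2\gamma).
\end{equation}
\end{theorem}

The constants do not depend on the network or its size. Along any sequence of networks with fixed $\alpha$, boundedly many audits therefore suffice for some tolerance if and only if $k(\lambda)$ stays bounded for some $\lambda>0$. The lower bound uses shocks, and its equilibria need not be stable. The next section gives a lower bound with no shocks and strict incentives.

\section{Large Networks and the Corrective Charge}

Fix $\alpha$, $r$, and $\mu$. Consider networks of growing size for which the empirical eigenvalue distribution of $M$ converges weakly. Let $\Lambda$, the \emph{bulk edge}, be the smallest point in the support of the limit. It is unaffected by any $o(n)$ eigenvalues. A \emph{quartic economy with capacities} has $\theta=0$, $h(z)=z^4/32$, and private costs that only restrict each activity to a closed subinterval of $[-1,1]$, possibly a single point.

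\begin{theorem}[Threshold at the bulk edge]\label{thm:large}
Consider economies without shocks and with activities in $[-1,1]$.
\begin{enumerate}
\item[(i)] If $\Lambda>\mu$, there are audit rules with $o(n)$ audits, and also Gaussian precisions $\tau_n\to0$, under each of which $\Loss/n\to0$ uniformly over economies and equilibria.
\item[(ii)] If $\Lambda<0$, there is $c>0$ with the following property. For all large $n$, some quartic economy with capacities has a random profile that is an equilibrium under every audit rule, and $\Loss\ge cn$ whenever the expected number of audits is at most $cn$.
\item[(iii)] If $\Lambda<\mu$, then for each $\bar\tau>0$ there is $c>0$ with the following property. Let $\tau_n\le\bar\tau$ and $n\tau_n\to\infty$. For all large $n$, some quartic economy with capacities has an equilibrium with $\Loss\ge cn$ under Gaussian monitoring of precision $\tau_n$. If $\Lambda<0$, the condition $n\tau_n\to\infty$ can be dropped.
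\end{enumerate}
\end{theorem}

The threshold is thus sharp for Gaussian monitoring with $n\tau_n\to\infty$ at every $\mu$, and for audits at $\mu=0$. To express it as a charge, suppose the limiting spectrum of $W$ has lower edge $-w\le0$. For $r\le2\alpha$, the condition $\Lambda>\mu$ reads
\begin{equation}
r>r^\dagger=\frac{2(\alpha w-1+\mu)}{1+w}.
\end{equation}
At $\mu=0$, the charge that makes $M$ positive definite is given by the same formula with $-w$ replaced by the lowest eigenvalue of $W$. The difference can be large. In the numerical illustration, positive definiteness requires $r>2$, yet a fixed number of audits suffices at $r=0$.

Part (iii) also shows that monitoring can create a hidden state. Suppose $M$ is positive definite and $\Lambda<\mu$. Without data the service is constant, so equilibrium activity is deterministic and $\Loss=0$. Under monitoring of any fixed positive precision, groups can coordinate on a scale at which they are seen well enough to be rewarded but are still misjudged with probability bounded away from zero.

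\section{Audited Reports as an Information Institution}

Suppose there are no shocks and an informed spokesperson reports the profile. Under truthful reporting $\widehat X=X$, so the profile belongs to
\[
\mathcal E=\{x:\theta\in Ax+\partial\Phi(x)\},\qquad A=M-\mu I.
\]
A report outside $\mathcal E$ is recognizably false. A false report inside $\mathcal E$ is \emph{detected} if an audit finds a discrepancy. Let an exposed lie trigger a fine $F$ and a census that restores the correct service, and let an undetected lie gain at most $G$. As in \citet{jaag2026}, detection with probability $\rho=(G+\delta)/(F+G)$ makes truth-telling better by a margin $\delta\in(0,F)$. What remains is to find how many audits deliver this probability.

Call a nonempty set $T$ of populations \emph{self-sustaining} if the principal submatrix $A_T$ is not positive definite. Define
\begin{equation}
\nu(A)=\min\Bigl\{\sum_iy_i:\ y\ge0,\ \ \sum_{i\in T}y_i\ge1\text{ for every self-sustaining }T\Bigr\}.
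\label{eq:nu}
\end{equation}

\begin{theorem}[The cost of verification]\label{thm:report}
Let $0<\rho<1$. Consider audit rules that may depend on $A$, the report, and earlier findings, but not on $h$ or the $c_i$. Require that in every economy without shocks they detect each false report in $\mathcal E$ with probability at least $\rho$ whenever the true profile is in $\mathcal E$. Some such rule uses at most $\nu(A)\log\frac1{1-\rho}$ expected audits. Every such rule uses at least $\rho\,\nu(A)$ expected audits after some truthful report. Moreover, $\nu(A)\le d(A)$.
\end{theorem}

Both extremes of the last inequality arise from Jaag's network.

\begin{proposition}[Sharpness and separation]\label{prop:examples}
Let $\mu=0$.
\begin{enumerate}
\item[(i)] Split each group of $W(q)$ into $n/2$ populations, with weights $2(1-q)/n$ within groups and $2q/n$ across them. Suppose $\alpha(2q-1)-1>qr$. For large $n$,
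\[
d(M)=d:=1+\frac{\alpha(2q-1)-1-qr}{1+r/2},\qquad\text{and}\qquad\nu(M)\to d .
\]
For fixed $m$, every rule with at most $m$ audits that does not depend on the costs or the equilibrium has $\Loss\ge[(1-1/d)^m-o(1)]V$, with $V>0$, in some economy without shocks.
\item[(ii)] Let $W=W(2/3)^{\otimes p}$, $\alpha\ge3$, and $r=0$. Then $\nu(M)\le\alpha^2$ for all $p$. Yet some economy without shocks has an equilibrium in which every audit rule needs at least $p/2$ expected audits to achieve $\Loss\le V/2$.
\end{enumerate}
\end{proposition}

By (i), rules based on the network alone cannot guarantee an error exponent above $1/(d-1)$ per audit in general. The exponents in Theorems~\ref{thm:recover} and~\ref{thm:bayes} therefore have the best leading constant for such rules as $d$ grows. By (ii), an interested but punishable informant can reduce the required number of audits by an unbounded factor.

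\section{Policy Implications and Model Scope}

Raising the charge adds a positive semidefinite matrix to $M$. The quantities $d$, $k$, and $\nu$ are therefore nonincreasing in $r$ on every network. In this sense regulation substitutes for information. In large networks with bounded activities and no shocks, however, the per-capita cost of information already vanishes above $r^\dagger$. Any further increase must be justified on other grounds, such as the household risk in \citet{jaag2026}.

The results also cap the value of certification. Suppose $\mu=0$, there are no shocks, and an audit costs $c_A$. The equilibria then do not depend on the institution, so we may hold the selection at each charge fixed. Evaluate $d$ and $V$ at the charge that is optimal under certification. If $d>0$, apply Theorem~\ref{thm:bayes}(ii) with $m=\lceil2d\log(e+5BV/c_A)\rceil-1$. Audit expenditure plus lost surplus is at most
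\begin{equation}
c_A\,d\,\bigl[1+2\log(e+5BV/c_A)\bigr].
\end{equation}
A certificate of the full profile is never worth more than this. With bounded activities the bound is of order $d\log n$, whereas a census costs $c_An$.

The model has limits. The regulator must know the network and, up to shocks, the payoffs, and it must commit to its audit rule. The upper bounds apply to every equilibrium but do not assert that a given sunspot distribution can be sustained. The lower bounds are worst cases over costs, so a particular economy may be easier to observe. We do not locate the audit threshold when $0\le\Lambda\le\mu$. Nor do we compute the optimal charge on a general network, which depends on equilibrium selection, or treat mechanisms with several informants.

\section{Conclusion}

In network games with linear symmetric interaction and known convex costs, the lowest eigenvalue tests whether an equilibrium can be hidden, and the lower part of the spectrum bounds the cost of finding it. The upper bounds hold for every equilibrium selection and every strength of anticipation. When few eigenvalues lie below or near the uniqueness threshold, a regulator can tolerate multiplicity and still target its services almost perfectly from a small random sample.

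\appendix

\section{Proofs for Reconstruction and Anticipation}

Write $|u|_N^2=\ip u{Nu}$. If $i$ is drawn with probability $N_{ii}/D$, then for fixed vectors $u$ and $z$,
\begin{equation}
\E\Bigl|u-\frac{z_i}{N_{ii}}\e_i\Bigr|_N^2\le|u|_N^2-\frac2D\ip z{Nu}+\frac1D|z|^2 .
\label{eq:step}
\end{equation}
Indeed, the square equals $|u|_N^2-2z_i(Nu)_i/N_{ii}+z_i^2/N_{ii}$. Indices with $N_{ii}=0$ are never drawn, and they have $(Nu)_i=0$ because $N\succeq0$. We also use monotonicity of the subdifferential: $\ip{x-x'}{g-g'}\ge0$ whenever $g\in\partial\Phi(x)$ and $g'\in\partial\Phi(x')$.

\paragraph{Theorem~\ref{thm:recover}.}
Condition on the first $j$ audits, and put $u=y^j-x^*$ and $z=x^j-x^*$. For $s>0$, the optimality condition of \eqref{eq:program} and the equilibrium condition are
\[
s(\theta^0-Mx^j)-N(z-u)\in s\,\partial\Phi(x^j),\qquad
s(\theta^0+\xi-Mx^*)\in s\,\partial\Phi(x^*).
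\]
Monotonicity gives $\ip z{(sM+N)z}\le\ip z{Nu}-s\ip z\xi$. We have $sM+N\succeq(1+s\gamma)I$ and $|z||\xi|-\gamma|z|^2\le|\xi|^2/(4\gamma)$. Therefore
\begin{equation}
|z|^2\le\ip z{Nu}+\eta,\qquad\eta=\frac{s|\xi|^2}{4\gamma}.
\label{eq:firm}
\end{equation}
This also holds for $s=0$, where $z=u$ and $N=I$.

Let $\bar u=bz+(1-b)u$. By \eqref{eq:update}, $y^{j+1}-x^*=\bar u-(1-b)z_i\e_i/N_{ii}$. Apply \eqref{eq:step}, use $(1-b)/D=2b$, and then use \eqref{eq:firm}:
\begin{align*}
\E|y^{j+1}-x^*|_N^2
&\le|\bar u|_N^2-4b\ip z{N\bar u}+2b(1-b)|z|^2\\
&=(1-b)^2|u|_N^2-3b^2|z|_N^2+2b(1-b)\bigl(|z|^2-\ip z{Nu}\bigr)\\
&\le(1-b)^2|u|_N^2+2b(1-b)\eta .
\end{align*}
Since $2b(1-b)\le1-(1-b)^2$, induction yields
\[
\E|y^m-x^*|_N^2\le(1-b)^{2m}\|N\|\,|y^0-x^*|^2+\eta .
\]
Next, \eqref{eq:firm} and $2\ip z{Nu}\le|z|^2+|Nu|^2$ give $|z|^2\le\|N\|\,|u|_N^2+2\eta$. Combine the last two bounds at $j=m$. The result follows from $(1-b)^{2m}\le e^{-m/(D+1/2)}$ and $\|N\|+2\le4\|N\|$. The final assertion uses $\|N\|\le D=d$.\qed

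\paragraph{Proposition~\ref{prop:error}.}
Put $U=X-\widehat X$ and $g=\theta+\mu\E[\widehat X\mid S]-MX$. Then $g$ is square integrable and belongs to $\partial\Phi(X)$. Let $(X',g')$ be a conditionally independent copy of $(X,g)$ given $Y$. Monotonicity implies
\[
0\le\tfrac12\E\ip{X-X'}{g-g'}=\E\ip Ug .
\]
We evaluate the three terms of $g$. Since $\E[U\mid Y]=0$,
\[
\E\ip U{MX}=\tr(M\Sigma),\qquad\E\ip U\theta=\E\ip U{\theta-\E\theta}\le\sigma\sqrt\Loss .
\]
Since $X$ is a function of $S$, we have $\E[\widehat X\mid S]=X-\E[U\mid S]$. Hence
\[
\E\ip U{\E[\widehat X\mid S]}=\Loss-\E\bigl|\E[U\mid S]\bigr|^2\le\tr\Sigma .
\]
Substitution gives \eqref{eq:error}.\qed

\paragraph{Theorem~\ref{thm:bayes}.}
If $\sigma>0$, we may assume $\Loss>\sigma^2/\gamma^2$. In all cases, then, $\sigma\sqrt\Loss\le\gamma\Loss$, and Proposition~\ref{prop:error} gives $\tr(A\Sigma)\le0$. As $N+sA\succeq I$,
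\begin{equation}
\Loss\le\tr(N\Sigma)=\E|X-\widehat X|_N^2 .
\label{eq:dominate}
\end{equation}
The posterior mean minimizes the right side among all estimators. Under Gaussian monitoring the estimator $Y$ achieves $D/\tau$, which proves (i).

For (ii), fix the equilibrium distribution of $X$ and extend the audits to an infinite independent sequence. Let $U^j$ be the error of the posterior mean after $j$ audits, and put $\ell_j=\E|U^j|^2$ and $g_j=\E|U^j|_N^2$. If the next audit selects $i$, the regulator learns $U^j_i$. It can thus form an estimator with error $U^j-U^j_i\e_i/N_{ii}$. The posterior mean does at least as well, so \eqref{eq:step} gives
\begin{equation}
g_{j+1}\le(1-2/D)g_j+\ell_j/D .
\label{eq:recursion}
\end{equation}

Let $\pi_j=\Pr(J=j)$ and $\bar g=\sum_j\pi_jg_j$. Because $J$ is independent, $\Loss=\sum_j\pi_j\ell_j$, and \eqref{eq:dominate} says $\Loss\le\bar g$. Average \eqref{eq:recursion} and use $\pi_{j-1}=a\pi_j$:
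\[
a(\bar g-\pi_0g_0)=\sum_{j=1}^m\pi_{j-1}g_j\le\sum_{j=0}^m\pi_jg_{j+1}\le(1-1/D)\bar g .
\]
By the definition of $a$, this means $\bar g\le(m+1)a\pi_0g_0$. We have $0<a<1$, $1-a\le1/D$, $a^{m+1}\le e^{1-v}\le1/e$, and $g_0\le\|N\|V$. Consequently
\[
\Loss\le\bar g\le\frac{(m+1)(1-a)a^{m+1}}{1-a^{m+1}}\,g_0
\le\frac{ve^{1-v}}{1-1/e}\|N\|V\le5\|N\|ve^{-v}V .
\]
For the final assertion, take $\gamma=0$, the minimizing $s$, and $m=\lceil2d\log(5d/\epsilon)\rceil-1$. Then use $\|N\|\le d$ and $ve^{-v}\le e^{-v/2}$.\qed

\section{Proof of the Two-Sided Spectral Bound}

\paragraph{Upper bound.}
If $M-\gamma I$ is positive definite, no audit is needed. Otherwise take $s=1/\gamma$, so that $N=(2I-M/\gamma)_+$. Then $\|N\|\le\Gamma$ and $D\le\Gamma k(2\gamma)$. With $m=\lceil2D\log(10\Gamma)\rceil-1$ we have $5\|N\|ve^{-v}\le5\Gamma e^{-v/2}\le1/2$. Theorem~\ref{thm:bayes}(ii) gives \eqref{eq:target}.

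\paragraph{Lower bound.}
Let $X$ be standard Gaussian on a $p$-dimensional subspace. Given the regulator's randomization and earlier findings, each audit reveals a fixed linear functional. By induction, the posterior after $j$ audits is Gaussian, with covariance an orthogonal projection of rank at least $p-j$. The decision to stop depends only on what has been observed, so
\begin{equation}
\Loss\ge p-\E[\text{number of audits}].
\label{eq:gauss}
\end{equation}

The intervals of length $\gamma$ centered at $-l\gamma$, for $l=0,\dots,\lceil\alpha/\gamma\rceil$, cover all eigenvalues of $M$ that are at most $\gamma/2$. There are at most $\Gamma$ intervals, so one of them contains $p\ge k(\gamma/2)/\Gamma$ eigenvalues. For that $l$, take $h=0$ and $c_i(z)=l\gamma z^2/2$. Let $X$ be standard Gaussian on the span of the corresponding eigenvectors, and set $\theta=(M+l\gamma I)X$. This is an equilibrium with $V=p$ and $\sigma^2\le\gamma^2p/4$. The target \eqref{eq:target} requires $\Loss\le p/2$, which by \eqref{eq:gauss} takes at least $p/2$ expected audits.\qed

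\section{Proof of the Threshold at the Bulk Edge}

The lower bounds rest on extracting many nearly separate communities from spectral information alone. No bound on degrees is assumed.

\begin{lemma}\label{lem:communities}
For all $R,\delta,\eta>0$ there are $c_0,\zeta>0$ with the following property. Let $Q$ be a symmetric $n\times n$ matrix with absolute row sums at most $R$ and with at least $\delta n$ eigenvalues at most $-5\eta$. Then there are $H\ge c_0n$ unit vectors $z^1,\dots,z^H$ with disjoint supports, whose nonzero entries have absolute value at least $\zeta$, such that every signed sum $x=\sum_l\pm z^l$ satisfies
\[
x_i(Qx)_i\le-2\eta x_i^2\qquad\text{for all }i.
\]
\end{lemma}

\begin{proof}
\emph{Step 1: a small unstable set.} Take a continuous function equal to $\sqrt{2/\eta}$ below $-5\eta$ and to zero above $-4\eta$. Approximating it uniformly on $[-R,R]$ gives a polynomial $P(\lambda)=\sum_jP_j\lambda^j$ such that $(\lambda+4\eta)P(\lambda)^2$ is at most $-1$ on $[-R,-5\eta]$ and at most $\delta/4$ on $[-R,R]$. Put $K=\sum_j|P_j|R^j$, and choose an integer $L$ with $2(R+4\eta)K^2/\sqrt L<\delta/4$.

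Let $Q'$ be obtained from $Q$ by deleting at most $\delta n/2$ indices. By Cauchy interlacing it has at least $\delta n/2$ eigenvalues at most $-5\eta$. Hence
\[
\tr\bigl[P(Q')(Q'+4\eta I)P(Q')\bigr]\le-\delta n/4 .
\]
Some column $u$ of $P(Q')$ therefore satisfies $\ip u{(Q'+4\eta I)u}\le-\delta/4$, and its $\ell^1$ norm is at most $K$. Keeping only its $L$ largest entries in absolute value moves $u$ by at most $K/\sqrt L$ in Euclidean norm. This changes the quadratic form by less than $\delta/4$. Thus some set $T_0$ of at most $L$ undeleted indices has $\lambda_{\min}(Q_{T_0})<-4\eta$.

\emph{Step 2: no small entries.} Choose a nonempty $T\subseteq T_0$ minimizing $\lambda_{\min}(Q_T)+\eta|T|/L$. Then $\lambda:=\lambda_{\min}(Q_T)\le-3\eta$. Let $z$ be a unit eigenvector for $\lambda$. Suppose $i\in T$ and $z_i^2\le1/2$. The vector $z'=z-z_i\e_i$ has $|z'|^2\ge1/2$ and
\[
\ip{z'}{(Q_T-\lambda I)z'}=z_i^2(Q_{ii}-\lambda)\le2Rz_i^2 .
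\]
Minimality of $T$ gives $\eta/L\le\lambda_{\min}(Q_{T\setminus\{i\}})-\lambda\le4Rz_i^2$. So $|z_i|\ge\zeta$ for all $i\in T$, where $\zeta^2=\min\{1/2,\eta/(4RL)\}$.

\emph{Step 3: many sets with weak mutual links.} Delete $T$ and repeat Steps 1 and 2 until more than $\delta n/2$ indices are gone. This produces $H_0\ge\delta n/(2L)$ disjoint sets. Retain each independently with probability $\pi=\eta\zeta/(2LR)$, which is less than one since $R\ge5\eta$. Given that $T$ is retained, the sum of $|Q_{ij}|$ over $i\in T$ and $j$ in other retained sets has mean at most $\pi LR$. By Markov's inequality, this sum is at most $\eta\zeta$ with probability at least $1/2$. Some realization therefore has $H\ge\pi H_0/2$ retained sets with this property. Keep only those sets, and extend their eigenvectors by zero.

For a signed sum $x$ and an index $i$ in a kept set, $|x_j|\le1$ for all $j$ implies
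\[
x_i(Qx)_i\le-3\eta x_i^2+\eta\zeta|x_i|\le-2\eta x_i^2 .
\]
All other $x_i$ vanish. Take $c_0=\pi\delta/(4L)$.
\end{proof}

\paragraph{Part (i).}
Take $A=M-\mu I$ and $s=2/(\Lambda-\mu)$. Then $\|N\|$ is bounded. The rank of $N$ is the number of eigenvalues of $M$ below $(\Lambda+\mu)/2$, which is $o(n)$. Thus $D'=\max\{D,1\}=o(n)$. Use $\tau_n=\sqrt{D'/n}$ or $m=\lceil\sqrt{nD'}\,\rceil$. If $A$ is positive definite, then $\Loss=0$. Otherwise apply Theorem~\ref{thm:bayes}, noting that $V\le n$ and $v\ge\sqrt{n/D'}\to\infty$.

\paragraph{The economy for parts (ii) and (iii).}
Set $\kappa=0$ if $\Lambda<0$, and $\kappa=(\Lambda+\mu)/2$ if $0\le\Lambda<\mu$. Since $\kappa>\Lambda$, Lemma~\ref{lem:communities} applies for all large $n$ to $Q=M-\kappa I$, with $R=1+\alpha+r+\mu$ and fixed $\delta,\eta>0$. Put $\epsilon=\min\{1,\sqrt{\eta\zeta}\}$, and impose the capacities $|x_i|\le\epsilon\sum_l|z^l_i|$. Populations outside the supports have no choice to make.

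Consider a profile $x=\epsilon\sum_lS_lz^l$ with $S_l=\pm1$, and an index with $x_i\ne0$. The marginal quartic cost is at most $(2\epsilon)^3/8\le\eta|x_i|$ in absolute value. Suppose that
\begin{equation}
\mu\,x_i\,\E[\widehat X_i\mid S]\ge\kappa x_i^2 .
\label{eq:support}
\end{equation}
Then $x_i$ times the marginal payoff is at least $-x_i(Qx)_i-\eta x_i^2\ge\eta x_i^2>0$. The agent strictly prefers its capacity bound $x_i$ to any other activity. Hence any distribution of signs for which \eqref{eq:support} always holds is an equilibrium.

\paragraph{Part (ii).}
Here $\kappa=0$. Let the signs be independent and fair. Under any audit rule, the probability of a given record depends only on the signs of the communities that were audited. Those signs are revealed, and the others remain fair. Thus $\widehat X_i\in\{0,X_i\}$, which gives \eqref{eq:support}. With $m$ expected audits, $\Loss\ge\epsilon^2(H-m)$. Take $c=\epsilon^2c_0/2$.

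\paragraph{Part (iii).}
For a fair sign $S_0$ observed in Gaussian noise at signal-to-noise ratio $v$, the posterior mean satisfies $\E[\widehat S_0\mid S_0]=f(v)S_0$ and has mean squared error $1-f(v)$. Here $f(v)=\E\tanh^2(v+\sqrt vZ)$ with $Z$ standard normal, and $f$ is increasing \citep{jaag2026}. Clearly $f<1$ and $f(v)\to1$ as $v\to\infty$.

If $\kappa=0$, put $v_0=0$ and $g=1$. Otherwise choose $v_0>0$ with $\mu f(v_0)\ge\kappa$, and put $g=\lceil v_0/(\tau_n\epsilon^2)\rceil$. Since $n\tau_n\to\infty$ in this case, $g\le H$ for large $n$. Form $\lfloor H/g\rfloor$ groups of $g$ communities, which together contain at least $H/2$ communities. Give each group a common fair sign, independently across groups. Give the remaining communities the fixed sign $+1$, so that they satisfy \eqref{eq:support} because $\mu\ge\kappa$.

The groups have disjoint supports, so the regulator's inference separates across them. Each has signal-to-noise ratio $v=\tau_n\epsilon^2g\in[v_0,v_0+\bar\tau]$. Hence \eqref{eq:support} holds, and
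\[
\Loss\ge\tfrac12\epsilon^2c_0\bigl[1-f(v_0+\bar\tau)\bigr]n .
\]
This completes the proof of Theorem~\ref{thm:large}.\qed

\section{Proofs for Audited Reports}

\paragraph{Theorem~\ref{thm:report}.}
If $x\ne x'$ belong to $\mathcal E$, monotonicity gives $\ip{x-x'}{A(x-x')}\le0$. The set $T$ on which they differ is therefore self-sustaining. Let $y$ solve \eqref{eq:nu}, and audit each $i$ independently with probability $1-(1-\rho)^{y_i}\le y_i\log\frac1{1-\rho}$. The probability of missing $T$ is at most $1-\rho$.

Conversely, fix a rule and let $\theta=0$ and $h=0$. Let $y_i$ be the probability that $i$ is audited when both the report and the true profile are zero. Given a self-sustaining $T$, take an eigenvector $z$ of $A_T$ with nonpositive eigenvalue and extend it by zero. Let the private costs only impose $|x_i|\le|z_i|$. Then $0$, $z$, and $-z$ all belong to $\mathcal E$. If the truth is $z$ and the report is zero, the rule sees only zeros until it first audits a member of $T$. Its detection probability is thus at most $\sum_{i\in T}y_i$. So $y/\rho$ is feasible in \eqref{eq:nu}, and $\sum_iy_i\ge\rho\,\nu(A)$.

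Finally, the same $z$ satisfies
\[
|z|^2\le\ip z{(N+sA)z}\le\ip z{Nz}\le|z|^2\sum_{i\in T}N_{ii}.
\]
The diagonal of $N$ is therefore feasible in \eqref{eq:nu} for every $s\ge0$, which gives $\nu(A)\le d(A)$.\qed

\paragraph{Proposition~\ref{prop:examples}.}
(i) The eigenvalues of $M$, in increasing order, are $(1+r/2)(1-d)$, then $1+r/2$ with multiplicity $n-2$, and $1+\alpha$. Hence $d(M)=d$ for large $n$. Let $T$ contain $\lceil n/(2d)\rceil$ populations from each group, and put $\phi=|T|/n$, so that $\phi\ge1/d$ and $\phi\to1/d$. Take the vector equal to $+1$ and $-1$ on the two parts of $T$. Its Rayleigh quotient is $(1+r/2)(1-d\phi)\le0$, so $T$ is self-sustaining. Averaging the constraints in \eqref{eq:nu} over all such $T$ gives $\nu(M)\ge1/\phi$. Together with $\nu(M)\le d$, this proves $\nu(M)\to d$.

For each such $T$, use the economy from the preceding proof and let $X=\pm z$ with equal probabilities. If the audits miss $T$, the regulator learns nothing. Until it hits $T$, the rule sees only zeros and behaves in a way that does not depend on $T$. A uniformly random $T$ avoids any given set of at most $m$ populations with probability at least $(1-1/d)^m-o(1)$. Some $T$ is therefore missed with at least this probability.

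(ii) Identify populations with points of $\{-1,1\}^p$. The Fourier character indexed by $K\subseteq\{1,\dots,p\}$ is an eigenvector of $W$ with eigenvalue $(-1/3)^{|K|}$. With expectations over the uniform distribution, the $(4/3,2)$-hypercontractive inequality \citep[Chapter~9]{odonnell2014} states that
\[
\sum_K3^{-|K|}\widehat z(K)^2\le\bigl(\E|z|^{4/3}\bigr)^{3/2}.
\]
If $z$ is supported on $T$, H\"older's inequality bounds the right side by $\sqrt{|T|/n}\;\E z^2$. Hence $-\ip z{Wz}\le\sqrt{|T|/n}\,|z|^2$, and every self-sustaining set has $|T|\ge n/\alpha^2$. The weights $y_i=\alpha^2/n$ are feasible, so $\nu(M)\le\alpha^2$.

Now take $\theta=0$, $h=0$, and $c_i(z)=(\alpha/3-1)z^2/2$. Every vector in the span of the $p$ characters with $|K|=1$ is an equilibrium profile. Let a sunspot select a standard Gaussian vector in this span. Then $V=p$, and \eqref{eq:gauss} gives the claim.\qed

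\end{document}
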